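# A Short Proof of FDR Control for Matrix-variate Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen and Liu estimate the conditional independence graph of matrix-variate Gaussian data by applying the Benjamini–Hochberg procedure to variance-corrected residual correlations. Their proof that the false discovery proportion converges rests on Cramér-type moderate deviations and a case analysis over pairs of edges. We give a short proof that uses neither. Once the regression error is removed, the null statistics at a vertex are conditionally Gaussian, and two applications of a Gaussian Efron–Stein inequality control the number of false discoveries. This proves their theorem on the full graph under weaker hypotheses. Their theorem on a single Kronecker factor follows for their Lasso procedure, and for arbitrary initial estimators outside a degenerate case. An example shows that its literal statement can fail in that case.

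## 1. Introduction

Many observations are matrices, such as recordings from $p$ channels at $q$ times. A standard model takes $\mathrm{vec}(\mathbf X')$ to be Gaussian with covariance $\Sigma\otimes\Psi$. The conditional independence graph of the entries of $\mathbf X$ is then the support of $\Omega\otimes\Gamma$, where $\Omega=\Sigma^{-1}$ and $\Gamma=\Psi^{-1}$.

Chen and Liu (2019) recover the support of each factor with the Benjamini and Hochberg (1995) procedure (BH). Their Theorem 1 gives the limits of the false discovery proportion (FDP) and false discovery rate (FDR) for $\Gamma$. Their Theorem 2 is the transposed statement for $\Omega$, and their Theorem 3 combines the two into the guarantee for the whole graph. The sample size may stay bounded throughout.

The difficulty is a law of large numbers for about $q^2/2$ dependent null statistics, so far in the tail that the expected number of exceedances barely diverges. For this step Chen and Liu refer to the proof of Theorem 3.1 in Liu (2013). That proof sorts pairs of null edges by their correlation pattern and estimates their joint tails through two moderate deviation lemmas. We know of no other proof of the result. Related guarantees for matrix and tensor data appear in Xia and Li (2015) and Lyu et al. (2016). For jointly Gaussian statistics, exceedance counts can be analyzed by Hermite expansions (Delattre and Roquain, 2016; Shang and Guo, 2026), but the statistics here are not jointly Gaussian.

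Our goal is a self-contained proof that never estimates a joint tail probability. The contributions are as follows.

1. **We count false edges by vertex.** An Efron–Stein inequality bounds the variance of their number by the sum of the second moments of the vertex degrees. Given the true residuals at one vertex, its degree is an exceedance count of an exactly Gaussian vector, so the same inequality applies again. This replaces both moderate deviation lemmas and the case analysis.

2. **We obtain Theorem 3 of Chen and Liu in full, under weaker hypotheses.** The condition $q\le(np)^r$ becomes $(\log q)^3=o(np)$, and likewise with $p$ and $q$ exchanged. The number of strong signals may diverge arbitrarily slowly.

3. **We correct the single-factor statement.** Read as a claim about every initial estimator with the prescribed rates, their Theorem 1 is false, because the estimation error can cancel the signal. We prove it under any one of four provisos. One is simply that their Lasso is used with a large tuning constant, and another is already a hypothesis of their Theorem 3.

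The tools are not new. The variance inequality extends that of Efron and Stein (1981) to correlated Gaussian variables. It is a form of the spectral gap of the Gaussian Gibbs sampler, due to Amit (1996); see Ascolani et al. (2024) for block and log-concave versions. The conditional normality of an inner product is classical. The residual expansion and the treatment of the variance correction condense arguments of Chen and Liu, and the passage from null counts to the FDP is standard (Storey et al., 2004; Liu, 2013).

## 2. Notations and Organization of the paper

Let $\mathbf X^{(1)},\dots,\mathbf X^{(n)}$, $n\ge2$, be independent $p\times q$ observations from $N(\mu,\Sigma\otimes\Psi)$, with average $\bar{\mathbf X}$. Write $\Sigma=(\sigma_{ij})$, $\Psi=(\psi_{ij})$, $\Gamma=(\gamma_{ij})$ and $\rho_{ij}=-\gamma_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}$. Put
$$
N=(n-1)p,\qquad L=\log q,\qquad A_p=\frac{p\|\Sigma\|_F^2}{(\mathrm{tr}\,\Sigma)^2},\qquad \epsilon=\sqrt{\frac{A_pL}{N}},\qquad G(t)=2-2\Phi(t).
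$$
The $\varpi=q(q-1)/2$ pairs $i<j$ split into the set $\mathcal H_0$ on which $\gamma_{ij}=0$ and its complement $\mathcal H_1$. Their sizes are $\varpi_0$ and $\varpi_1$.

We write $e_i$ for the coordinate vectors, $|x|_t$ for the $\ell_t$ norm and $|x|_0$ for the number of nonzero entries. The vector $x_{\setminus j}$ is $x$ with its $j$th coordinate set to zero. Limits are taken along a sequence of models with $q\to\infty$. Order symbols are uniform in the indices; for example, $Y_{ij}=O_{\mathbb P}(c_{ij})$ means $|Y_{ij}|\le c_{ij}Y$ for a single $Y=O_{\mathbb P}(1)$. The constant $C$ may change between lines.

Section 3 recalls the procedure, Section 4 states the results and Section 5 discusses their scope. All proofs are in the supplementary material that follows.

## 3. Methodology

This section restates the procedure of Chen and Liu (2019) in matrix notation.

### 3.1 Construction of test statistics

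Define
$$
\hat\Psi=\frac1N\sum_{k=1}^n(\mathbf X^{(k)}-\bar{\mathbf X})'(\mathbf X^{(k)}-\bar{\mathbf X}),\qquad
\hat\Sigma=\frac1{(n-1)q}\sum_{k=1}^n(\mathbf X^{(k)}-\bar{\mathbf X})(\mathbf X^{(k)}-\bar{\mathbf X})'.
$$
Let $\hat\Sigma_\lambda$ be obtained from $\hat\Sigma$ by setting to zero the off-diagonal entries of absolute value below
$$
\tilde\lambda=\lambda\sqrt{\log\max(p,nq)/(nq)},
$$
where $\lambda$ is a sufficiently large constant. Set $\hat A_p=p\|\hat\Sigma_\lambda\|_F^2/(\mathrm{tr}\,\hat\Sigma_\lambda)^2$.

The coefficient vector for regressing column $i$ on the other columns is $\beta_i=e_i-\Gamma e_i/\gamma_{ii}$. We regard it and its estimator $\hat\beta_i$ as vectors in $\mathbb R^q$ with $i$th coordinate zero. The residual covariances and test statistics are
$$
\hat r_{ij}=(e_i-\hat\beta_{i,\setminus j})'\hat\Psi(e_j-\hat\beta_{j,\setminus i}),\qquad
\hat T_{ij}=\sqrt{\frac N{\hat A_p}}\,\frac{\hat r_{ij}}{\sqrt{\hat r_{ii}\hat r_{jj}}}.
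$$

### 3.2 Initial estimators of regression coefficients

The accuracy of the initial estimators is described by two rates:
$$
\max_i|\hat\beta_i-\beta_i|_1=O_{\mathbb P}(a_{n1}),\qquad \max_i|\hat\beta_i-\beta_i|_2=O_{\mathbb P}(a_{n2}).
$$
Chen and Liu use the Lasso, which minimizes
$$
\frac N{2np}(e_i-x)'\hat\Psi(e_i-x)+\delta\sqrt{\frac{\hat\psi_{ii}\log\max(q,np)}{np}}\sum_k\hat\psi_{kk}^{1/2}|x_k| \tag{3.1}
$$
over $x\in\mathbb R^q$ with $x_i=0$.

### 3.3 FDR control procedure

Fix $\alpha\in(0,1)$. Let $p_{(1)}\le\dots\le p_{(\varpi)}$ be the ordered values of $p_{ij}=G(|\hat T_{ij}|)$, $i<j$, and let $p_{(0)}=0$. Set
$$
\hat k=\max\{k:p_{(k)}\le\alpha k/\varpi\},\qquad \hat u=\alpha\hat k/\varpi .
$$
BH rejects the hypotheses with $p_{ij}\le\hat u$. By maximality, there are exactly $\hat k$ of them. Define
$$
V(u)=\sum_{(i,j)\in\mathcal H_0}I\{p_{ij}\le u\},\qquad \mathrm{FDP}_1=\frac{V(\hat u)}{\max(\hat k,1)},\qquad \mathrm{FDR}_1=\mathbb E\,\mathrm{FDP}_1 .
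$$
The same procedure on the transposed data estimates the support of $\Omega$ and defines $\mathrm{FDP}_2$ and $\mathrm{FDR}_2$. The counterparts of $\varpi,\varpi_0,\varpi_1$ are denoted by $\kappa,\kappa_0,\kappa_1$.

The whole graph is estimated by the Kronecker product of the two estimated supports. Let $a$ and $b$ be their numbers of off-diagonal entries, for $\Omega$ and $\Gamma$ respectively. The FDP of the product is
$$
\mathrm{FDP}=\frac{bp\,\mathrm{FDP}_1+aq\,\mathrm{FDP}_2+ab\,(\mathrm{FDP}_1+\mathrm{FDP}_2-\mathrm{FDP}_1\mathrm{FDP}_2)}{\max(bp+aq+ab,\,1)}. \tag{3.2}
$$
Its estimator $\alpha'$ is obtained by replacing $\mathrm{FDP}_1$ and $\mathrm{FDP}_2$ with $\alpha$.

## 4. Theoretical Results

The first three conditions are those of Chen and Liu.

**(C1).** The eigenvalues of $\Sigma$ and $\Psi$ lie in $[c^{-1},c]$ for a constant $c\ge1$.

**(C2).** For some $0<\tau<2$, we have $\max_i\sum_j|\sigma_{ij}|^\tau\le Cs(p)$, where
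$$
s(p)=(\log q)^{-2}\{nq/\log\max(p,nq)\}^{\nu/2},\qquad \nu=\min(2-\tau,1).
$$

**(C3).** Condition (C2) holds with $\Psi$ in place of $\Sigma$ and with $p$ and $q$ exchanged.

We collect the standing assumptions for $\Gamma$ in one condition.

**(A).** Conditions (C1) and (C2) hold, $\varpi_1\le c_0\varpi$ for a constant $c_0<1$, and
$$
L^3=o(np),\qquad a_{n1}=o(1/L),\qquad a_{n2}=o\big((npL)^{-1/4}\big).
$$

Under (A) we have $1\le A_p\le c^2$ and $\epsilon=o(1/L)$.

### 4.1 Convergence results for the test statistics

We begin with the variance correction.

**Proposition 1.** *Under (C1) and (C2), $\hat A_p/A_p=1+O_{\mathbb P}(L^{-2})$.*

Next we compare $\hat T_{ij}$ with a statistic built from the true coefficients. Put
$$
S=\frac p{\mathrm{tr}\,\Sigma}\hat\Psi,\qquad v_{ij}=\sqrt{\gamma_{ii}}\,(e_i-\beta_{i,\setminus j}),\qquad U_{ij}=\sqrt{N/A_p}\;v_{ij}'Sv_{ji}.
$$

**Proposition 2.** *Under (A), uniformly in $i<j$,*
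$$
\hat T_{ij}=\{1+o_{\mathbb P}(L^{-1})\}\big\{U_{ij}+O_{\mathbb P}(\sqrt N|\rho_{ij}|a_{n2})+o_{\mathbb P}(L^{-1/2})\big\}. \tag{4.1}
$$
*Moreover,*
$$
\max_{(i,j)\in\mathcal H_0}\big|\log p_{ij}-\log G(|U_{ij}|)\big|=o_{\mathbb P}(1). \tag{4.2}
$$

The central step is the following law of large numbers. It requires no assumption on the signals.

**Proposition 3.** *Under (A), for every deterministic $M\to\infty$ with $M\le q^2$,*
$$
\sup_{M/q^2\le u\le1}\Big|\frac{V(u)}{\varpi_0u}-1\Big|\to0\quad\text{in probability.}
$$

### 4.2 Guarantees on FDP/FDR control

Define the signal of a pair and the set of strong pairs by
$$
\theta_{ij}=(1-\gamma_{ij}\psi_{ij})\rho_{ij},\qquad \mathcal S=\{(i,j):i<j,\ |\theta_{ij}|\ge4\epsilon\}.
$$

**Theorem 1.** *Assume (A) and $\mathrm{Card}(\mathcal S)\to\infty$. Suppose that at least one of the following holds.*

- *(a) There are sets $\mathcal S'\subseteq\mathcal S$ with $\mathrm{Card}(\mathcal S')\to\infty$ and $a_{n2}=o\big(\min_{\mathcal S'}|1-\gamma_{ij}\psi_{ij}|\big)$.*
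- *(b) Condition (C3) holds and $p\to\infty$.*
- *(c) $\max_i|\beta_i|_0=o(np/L)$.*
- *(d) The $\hat\beta_i$ are the Lasso estimators (3.1), with $\delta$ a sufficiently large constant.*

*Then $\hat k\to\infty$ in probability, and*
$$
\frac{\mathrm{FDP}_1}{\alpha\varpi_0/\varpi}\to1\ \text{ in probability},\qquad \frac{\mathrm{FDR}_1}{\alpha\varpi_0/\varpi}\to1. \tag{4.3}
$$
*More generally, (4.3) holds under (A) whenever $\hat k\to\infty$ in probability.*

Chen and Liu assume (A) with the stronger requirements $q\le(np)^r$ and $a_{n1}=o(1/\log\max(q,np))$, together with $\mathrm{Card}(\mathcal S)\ge\sqrt{\log\log q}$. They also require each row of $\Gamma$ to have $O(q^\vartheta)$ entries of size at least $L^{-2-\gamma}$, for some $\vartheta<1/2$ and $\gamma>0$.

Their Theorem 1 does not list any of (a)–(d). Proviso (a) holds as soon as $|1-\gamma_{ij}\psi_{ij}|\ge(npL)^{-1/4}$ for a diverging number of strong pairs. Both (c) and (d) hold in the setting of their Proposition 4, where they verify the rates $a_{n1}$ and $a_{n2}$.

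**Theorem 2.** *If $p\to\infty$ and the transposed data satisfy the hypotheses of Theorem 1, then (4.3) holds for $\mathrm{FDP}_2$ and $\mathrm{FDR}_2$, with $\kappa_0/\kappa$ in place of $\varpi_0/\varpi$.*

For the whole graph no proviso is needed. The next result contains Theorem 3 of Chen and Liu.

**Theorem 3.** *Let $p,q\to\infty$. Suppose that (A) and $\mathrm{Card}(\mathcal S)\to\infty$ hold both for the data and for their transposes. If $\varpi_1=o(\varpi)$ and $\kappa_1=o(\kappa)$, then $\mathrm{FDP}/\alpha'\to1$ in probability.*

Finally, the provisos cannot simply be deleted from Theorem 1.

**Proposition 4.** *There are models and initial estimators that satisfy all hypotheses of Theorem 1 in Chen and Liu (2019), for which $\varpi_0/\varpi\to1$ and $\mathbb P(\mathrm{FDP}_1\in\{0,1\})\to1$.*

The gap in the original argument concerns the term in (4.1) that is proportional to $|\rho_{ij}|$. There it is absorbed into a factor $b_{nij}\to1$ multiplying the signal. This requires $|1-\gamma_{ij}\psi_{ij}|$ to dominate the estimation error, which is what (a) says.

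## 5. Discussions and future work

Dependence between the tests enters our proof only through the condition number of the residual correlation matrix. The proof therefore uses Gaussianity and (C1) in an essential way. Liu (2013) treats vector data under bounds on diagonal entries and a sparsity condition, and we do not recover his theorem in that generality.

The estimator in Proposition 4 is artificial. The example limits the scope of the general statement and is not evidence against the Lasso procedure. It would be interesting to know whether counting by vertex also yields the limit of the FDR when the number of rejections stays bounded.

# Supplementary Material

## S1. Technical Lemmas

**Lemma 1.** *Assume (C1).*

*(i) We can write $S=\sum_{l=1}^Nw_lz_lz_l'$, where the $z_l$ are independent $N(0,\Psi)$ vectors and the deterministic weights satisfy*
$$
0<w_l\le c^2/N,\qquad \sum_lw_l=1,\qquad \sum_lw_l^2=A_p/N.
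$$

*(ii) There is $c_1>0$, depending only on $c$, such that for deterministic vectors $x,y$ and $0<t\le1$,*
$$
\mathbb P\big(|x'(S-\Psi)y|>t|x|_2|y|_2\big)\le2e^{-c_1Nt^2}.
$$
*This also holds if the $w_l$ are replaced by any deterministic weights in $[0,c^4/N]$ that sum to one.*

**Proof.** Let $H$ be an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. The matrices $Y_m=\sum_kH_{mk}\mathbf X^{(k)}$ are independent $N(0,\Sigma\otimes\Psi)$, and $N\hat\Psi=\sum_mY_m'Y_m$. Take a spectral decomposition $\Sigma=O\Lambda O'$. Then $Y_m=O\Lambda^{1/2}Z_m$, where $Z_m$ has independent $N(0,\Psi)$ rows, and $Y_m'Y_m=Z_m'\Lambda Z_m$. Thus (i) holds with weights $\Lambda_{jj}/\{(n-1)\mathrm{tr}\,\Sigma\}$, each repeated $n-1$ times.

For unit vectors $x,y$, the variables $\xi_l=(x'z_l)(y'z_l)-x'\Psi y$ are independent and centered, with sub-exponential norm at most some $K=K(c)$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) states that
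$$
\mathbb P\Big(\Big|\sum_lw_l\xi_l\Big|\ge t\Big)\le2\exp\Big\{-c_2\min\Big(\frac{t^2}{K^2|w|_2^2},\frac t{K|w|_\infty}\Big)\Big\}
$$
for an absolute constant $c_2>0$. Both $|w|_2^2$ and $|w|_\infty$ are at most $c^4/N$, so (ii) follows. ∎

The second lemma is the Gaussian Efron–Stein inequality. We include a proof, which follows Amit (1996) in using Hermite polynomials.

We need only their basic properties (Janson, 1997). Square-integrable functions of a standard Gaussian array decompose orthogonally into the spans of the Hermite polynomials of total degree $k=0,1,\dots$. Each span is invariant under orthogonal changes of coordinates, and its members satisfy $\mathbb E\|\nabla f\|_F^2=k\,\mathbb Ef^2$.

**Lemma 2.** *Let $\eta_1,\dots,\eta_m$ be the columns of a matrix $\eta$ with independent $N(0,R)$ rows, where $R$ is positive definite with condition number $\chi=\lambda_{\max}(R)/\lambda_{\min}(R)$. Let $F,F_1,\dots,F_m$ be square-integrable functions of $\eta$ such that $F_i$ does not involve $\eta_i$. Then*
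$$
\mathrm{Var}\,F\le\chi\sum_{i=1}^m\mathbb E(F-F_i)^2 .
$$

**Proof.** Write $\eta=gR^{1/2}$, where $g$ has independent standard Gaussian entries. Let $y_i$ be the unit vector in the direction $R^{-1/2}e_i$. Then
$$
\sum_iy_iy_i'\succeq\lambda_{\min}(R)R^{-1}\succeq\chi^{-1}I .
$$
For $j\ne i$, the vector $R^{1/2}e_j$ is orthogonal to $y_i$. Hence $F_i$ is a function of $g(I-y_iy_i')$.

Let $f$ and $f_i$ be the Hermite components of degree $k\ge1$ of $F$ and $F_i$, as functions of $g$. Working in an orthonormal basis of $\mathbb R^m$ that contains $y_i$ shows that $(\nabla f_i)y_i=0$. Therefore
$$
k\,\mathbb Ef^2=\mathbb E\|\nabla f\|_F^2\le\chi\sum_i\mathbb E|(\nabla f)y_i|_2^2=\chi\sum_i\mathbb E|(\nabla f-\nabla f_i)y_i|_2^2\le\chi k\sum_i\mathbb E(f-f_i)^2 .
$$
Divide by $k$ and sum over $k\ge1$. ∎

We also use the standard bound $G(t)\le e^{-t^2/2}$ for $t\ge0$, and
$$
|\log G(s)-\log G(t)|\le\{1+\max(s,t)\}\,|s-t|,\qquad s,t\ge0. \tag{S.1}
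$$
To see (S.1), note that $\Phi'(t)/(1+t)-\{1-\Phi(t)\}$ increases to zero on $[0,\infty)$. Hence $|(\log G)'(t)|\le1+t$.

## S2. Proof of Propositions 1–3 on the test statistics

**Proof of Proposition 1.** By definition, $s(p)\tilde\lambda^\nu=\lambda^\nu L^{-2}$. Since $\sigma_{ii}\ge c^{-1}$, condition (C2) bounds $s(p)$ away from zero. Thus $\tilde\lambda^\nu$, and hence $\tilde\lambda$, is $O(L^{-2})$.

Let $\bar\Sigma=(\mathrm{tr}\,\Psi/q)\Sigma$. Apply Lemma 1 to the transposed data and take a union bound over the $p^2$ entries. For large $\lambda$, we get $\max_{i,j}|\hat\sigma_{ij}-\bar\sigma_{ij}|\le\tilde\lambda/2$ with probability tending to one.

On this event and for large $q$, a retained entry has error at most $\tilde\lambda/2\le|\bar\sigma_{ij}|$. A deleted entry has error $|\bar\sigma_{ij}|\le3\tilde\lambda/2$. In both cases the error is at most $2\min(|\bar\sigma_{ij}|,\tilde\lambda)$. Since $2-\nu\ge\tau$,
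$$
|\hat\sigma_{ij,\lambda}^2-\bar\sigma_{ij}^2|\le8|\bar\sigma_{ij}|\min(|\bar\sigma_{ij}|,\tilde\lambda)\le8|\bar\sigma_{ij}|^{2-\nu}\tilde\lambda^\nu\le C|\sigma_{ij}|^\tau\tilde\lambda^\nu .
$$
Summing gives $\|\hat\Sigma_\lambda\|_F^2=\|\bar\Sigma\|_F^2+O(pL^{-2})$. Also $\mathrm{tr}\,\hat\Sigma_\lambda=\mathrm{tr}\,\bar\Sigma+O(pL^{-2})$. Both leading terms are of exact order $p$, and $A_p$ is unchanged when $\Sigma$ is rescaled. ∎

**Proof of Proposition 2.** The vectors $v_{ij}$ have bounded Euclidean norm, because
$$
v_{ii}=\frac{\Gamma e_i}{\sqrt{\gamma_{ii}}},\qquad v_{ij}=\frac{\Gamma e_i-\gamma_{ij}e_j}{\sqrt{\gamma_{ii}}}\quad(j\ne i).
$$
Multiplying out with $\Gamma\Psi=I$ gives
$$
v_{ii}'\Psi v_{ii}=1,\qquad v_{ij}'\Psi v_{ji}=\theta_{ij}\quad(j\ne i). \tag{S.2}
$$
By Lemma 1 and a union bound,
$$
x'(S-\Psi)y=O_{\mathbb P}(\epsilon)\quad\text{uniformly over }x,y\in\{e_k\}\cup\{v_{ij}\}. \tag{S.3}
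$$

Define $\hat v_{ij}$ like $v_{ij}$, using $\hat\beta_i$, and put $Q_{ij}=\hat v_{ij}'S\hat v_{ji}$. Then
$$
\hat T_{ij}=\sqrt{N/\hat A_p}\;Q_{ij}\big/\sqrt{Q_{ii}Q_{jj}} .
$$
The error $\Delta_{ij}=\hat v_{ij}-v_{ij}$ vanishes in coordinates $i$ and $j$. Its $\ell_1$ and $\ell_2$ norms are $O_{\mathbb P}(a_{n1})$ and $O_{\mathbb P}(a_{n2})$. We have
$$
Q_{ij}-v_{ij}'Sv_{ji}=v_{ij}'S\Delta_{ji}+v_{ji}'S\Delta_{ij}+\Delta_{ij}'S\Delta_{ji}.
$$
By (S.3), replacing $S$ by $\Psi$ on the right changes it by $O_{\mathbb P}(\epsilon a_{n1})$. After this replacement, the last term is $O_{\mathbb P}(a_{n2}^2)$. Since $(\Gamma e_i)'\Psi\Delta_{ji}=e_i'\Delta_{ji}=0$, the first two terms vanish for $i=j$ and are $O_{\mathbb P}(|\rho_{ij}|a_{n2})$ for $i\ne j$.

Under (A), $\epsilon a_{n1}+a_{n2}^2=o((NL)^{-1/2})$. Consequently $Q_{ii}=1+O_{\mathbb P}(\epsilon)=1+o_{\mathbb P}(L^{-1})$, and for $i\neq j$,
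$$
Q_{ij}=v_{ij}'Sv_{ji}+O_{\mathbb P}(|\rho_{ij}|a_{n2})+o_{\mathbb P}\big((NL)^{-1/2}\big).
$$
Together with Proposition 1, this proves (4.1).

On $\mathcal H_0$, (S.2) and (S.3) give $U_{ij}=O_{\mathbb P}(\sqrt L)$. Hence $\hat T_{ij}-U_{ij}=o_{\mathbb P}(L^{-1/2})$ there, and (4.2) follows from (S.1). ∎

**Proof of Proposition 3.** Using Lemma 1(i), define
$$
\eta_i=(v_{ii}'z_1,\dots,v_{ii}'z_N)',\qquad D=\sqrt{N/A_p}\;\mathrm{diag}(w_1,\dots,w_N).
$$
The matrix with columns $\eta_1,\dots,\eta_q$ has independent $N(0,R)$ rows, where $R_{ij}=\gamma_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}$. By (C1), $R$ and all its principal submatrices have condition number at most $c^4$. If $\gamma_{ij}=0$, then $v_{ij}=v_{ii}$ and $v_{ji}=v_{jj}$, so $U_{ij}=\eta_i'D\eta_j$.

Fix $u=G(t)\in[q^{-2},1]$, so that $0\le t\le2\sqrt L$. Let $J_i=\{j:\gamma_{ij}=0\}$ and
$$
W_i=\sum_{j\in J_i}I\{|U_{ij}|\ge t\},\qquad W(u)=\frac12\sum_iW_i=\sum_{(i,j)\in\mathcal H_0}I\{G(|U_{ij}|)\le u\}.
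$$

*Step 1: one vertex.* The family $(\eta_j)_{j\in J_i}$ is uncorrelated with $\eta_i$, and hence independent of it. Given $\eta_i$, we therefore have
$$
(U_{ij})_{j\in J_i}\sim N(0,s_i^2R_{J_iJ_i}),\qquad s_i=|D\eta_i|_2 .
$$
Each indicator in $W_i$ has conditional mean $\pi_i=G(t/s_i)$. Apply Lemma 2 conditionally to this single Gaussian row, with $F=W_i$ and $F_j=W_i-I\{|U_{ij}|\ge t\}$. We obtain
$$
\mathbb E(W_i\mid\eta_i)=\mathrm{Card}(J_i)\,\pi_i,\qquad \mathrm{Var}(W_i\mid\eta_i)\le c^4q\,\pi_i .
$$

The weights $D_{ll}^2$ sum to one and are at most $c^4/N$. By Lemma 1(ii), $|s_i^2-1|\le C\epsilon$ except on an event of probability at most $2q^{-5}$. When this bound holds, (S.1) gives $|\log(\pi_i/u)|\le CL\epsilon=o(1)$. In any case $(\pi_i/u-1)^2\le q^4$. Thus $\mathbb E(\pi_i/u-1)^2\to0$ uniformly in $i$ and $u$, and
$$
\mathbb EW(u)=\{1+o(1)\}\varpi_0u,\qquad \mathbb EW_i^2\le C(qu+q^2u^2). \tag{S.4}
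$$

*Step 2: the whole graph.* The difference $W(u)-W_i$ does not involve $\eta_i$. A second application of Lemma 2 gives
$$
\mathrm{Var}\,W(u)\le c^4\sum_i\mathbb EW_i^2\le C(q^2u+q^3u^2).
$$
Since $\varpi_0\ge(1-c_0)\varpi$, it follows that
$$
\mathrm{Var}\Big(\frac{W(u)}{\varpi_0u}\Big)\le C\Big(\frac1{q^2u}+\frac1q\Big). \tag{S.5}
$$

*Step 3: all thresholds.* Fix $h\in(0,1)$. Consider the points $u_m=e^{-mh}$, $m=0,1,\dots$, that satisfy $u_m\ge e^{-2}M/q^2$. There are $O(L)$ of them, and by the geometric series the bounds in (S.5) sum over them to $O(1/M+L/q)=o(1)$.

By (S.4) and Chebyshev's inequality, with probability tending to one,
$$
|W(u_m)/(\varpi_0u_m)-1|\le h\quad\text{at all these points.}
$$
With probability tending to one, the maximum in (4.2) is also at most $h$. On these two events, take $u\in[M/q^2,1]$ and choose $m$ with $u_{m+1}<u\le u_m$. Then $W(u_{m+2})\le V(u)\le W(u_{\max(m-1,0)})$, and so
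$$
(1-h)e^{-2h}\le\frac{V(u)}{\varpi_0u}\le(1+h)e^{2h}.
$$
Since $h$ is arbitrary, the proposition follows. ∎

## S3. Proof of Theorems 1–3 on FDR control

**Proof of Theorem 1.**

*Step 1: many rejections imply (4.3).* If $\hat k\to\infty$ in probability, there is a deterministic $M\to\infty$ with $\mathbb P(\hat u\ge M/q^2)\to1$. When $\hat k\ge1$,
$$
\frac{\mathrm{FDP}_1}{\alpha\varpi_0/\varpi}=\frac{V(\hat u)}{\varpi_0\hat u}.
$$
By Proposition 3, this ratio tends to one in probability. The left side is bounded by $1/\{\alpha(1-c_0)\}$, so its expectation also tends to one.

*Step 2: (a) implies many rejections.* Fix an integer $k$ and choose $k$ pairs in $\mathcal S'$. For each of them, $m_{ij}=\sqrt{N/A_p}\,\theta_{ij}$ satisfies $|m_{ij}|\ge4\sqrt L$. By (S.2) and Lemma 1(ii), $U_{ij}=m_{ij}+O_{\mathbb P}(1)$ for these $k$ pairs. By (a), $\sqrt N|\rho_{ij}|a_{n2}=o(|m_{ij}|)$.

Hence (4.1) gives $\hat T_{ij}/m_{ij}\to1$ in probability. With probability tending to one, all $k$ of the $p$-values are at most $G(3\sqrt L)\le q^{-9/2}\le\alpha/\varpi$. Thus $\mathbb P(\hat k\ge k)\to1$.

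*Step 3: each of (b)–(d) implies (a).* Let $\mathcal W_i=\{k\ne i:|\rho_{ik}|<4\epsilon\}$. We first show that, for large $q$ and all $i$,
$$
\zeta_i:=\sum_{k\in\mathcal W_i}|\gamma_{ik}\psi_{ik}|\le\tfrac12 . \tag{S.6}
$$
The vector $(\gamma_{ik})_{k\in\mathcal W_i}$ has $\ell_\infty$ norm at most $4c\epsilon$ and $\ell_2$ norm at most $c$.

Under (b), put $t=\max(\tau,1)=2-\nu$, with $\tau$ and $\nu$ from (C3). Let $t'\in(2,\infty]$ be the conjugate exponent. By interpolation, the $\ell_{t'}$ norm of this vector is at most $C\epsilon^{\nu/t}$. Hölder's inequality and (C3) give
$$
\zeta_i^t\le C\epsilon^\nu\sum_k|\psi_{ik}|^t\le C\epsilon^\nu\sum_k|\psi_{ik}|^\tau\le C(\log p)^{-2}\to0 .
$$

For (c) and (d), the Cauchy–Schwarz inequality gives
$$
\zeta_i^2\le c^2\sum_{k\in\mathcal W_i}\gamma_{ik}^2\le C\epsilon|\beta_i|_1 .
$$
Under (c), this tends to zero because $|\beta_i|_1\le C|\beta_i|_0^{1/2}=o(1/\epsilon)$.

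Under (d), Lemma 1 shows that all $\hat\psi_{kk}$ lie in $[1/(2c^2),2c^2]$ with probability tending to one. Comparing (3.1) at $\hat\beta_i$ and at zero then gives $\max_i|\hat\beta_i|_1\le C/(\delta\epsilon)$, where $C$ depends only on $c$. Since $a_{n1}\to0$, it follows that $\epsilon|\beta_i|_1\le C/\delta+o(1)$. This proves (S.6) for large $\delta$.

Now let $\mathcal S'=\{(i,j)\in\mathcal S:\gamma_{ij}\psi_{ij}\le1/2\}$, and regard pairs as unordered. Suppose that $i$ is an endpoint of a pair in $\mathcal S\setminus\mathcal S'$. Since $\Gamma\Psi=I$ and $\gamma_{ii}\psi_{ii}\ge1$,
$$
\sum_{k\ne i}\gamma_{ik}\psi_{ik}=1-\gamma_{ii}\psi_{ii}\le0 .
$$
One term exceeds $1/2$, so the negative terms total more than $1/2$ in absolute value. By (S.6), some $k\neq i$ has $\gamma_{ik}\psi_{ik}<0$ and $|\rho_{ik}|\ge4\epsilon$. Then $|\theta_{ik}|\ge4\epsilon$, so $(i,k)\in\mathcal S'$.

Every endpoint of a pair in $\mathcal S$ is therefore an endpoint of a pair in $\mathcal S'$. Hence $\mathrm{Card}(\mathcal S)\le2\,\mathrm{Card}(\mathcal S')^2$, and $\mathrm{Card}(\mathcal S')\to\infty$. Since $1-\gamma_{ij}\psi_{ij}\ge1/2$ on $\mathcal S'$, proviso (a) holds. ∎

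**Proof of Theorems 2 and 3.** Theorem 2 is Theorem 1 applied to the transposed data.

In Theorem 3, both (C2) and (C3) hold and $p,q\to\infty$. Thus proviso (b) holds for the data and for their transposes. It follows that $a,b\to\infty$ and $\mathrm{FDP}_1,\mathrm{FDP}_2\to\alpha$ in probability. When $a,b>0$, (3.2) expresses $\mathrm{FDP}/\alpha'$ as a weighted average of
$$
\frac{\mathrm{FDP}_1}\alpha,\qquad\frac{\mathrm{FDP}_2}\alpha,\qquad\frac{\mathrm{FDP}_1+\mathrm{FDP}_2-\mathrm{FDP}_1\mathrm{FDP}_2}{2\alpha-\alpha^2}.
$$
Each of these tends to one in probability. ∎

## S4. Proof of Proposition 4 on the need for a proviso

This section is not used in the proofs above.

*The model.* Take $n=2$, $p=N\to\infty$, $\Sigma=I$ and $q=N^r$. The integer $r\ge4$ is fixed and will be chosen below. Put $\xi=1-N^{-1/3}$. In $\mathbb R^{N+3}$, let
$$
x=3^{-1/2}(1,1,1,0,\dots,0)',\qquad y=N^{-1/2}(0,0,0,1,\dots,1)',
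$$
and define
$$
B_\pm=I+3\xi(xx'+yy')\pm\sqrt{(1+3\xi)^2-1}\,(xy'+yx').
$$
Then $B_+B_-=I$, and both matrices have eigenvalues in $[1/8,8]$. Let $\Gamma$ be block diagonal, with $N$ copies of $B_+$ followed by an identity matrix.

Call the first three coordinates of each copy a *triple*. For distinct $i,j$ in a triple,
$$
\gamma_{ij}=\psi_{ij}=\xi,\qquad\gamma_{ii}=\psi_{ii}=1+\xi,\qquad|\theta_{ij}|=\xi(1-\xi)\sim N^{-1/3}.
$$
Thus $\mathrm{Card}(\mathcal S)\ge3N$ for large $N$. All other off-diagonal entries of $\Gamma$ are $O(N^{-1/2})$, and $\varpi_1=O(N^3)=o(q)$. Conditions (C1) and (C2) hold, as do the dimension, signal and row conditions of Chen and Liu listed after Theorem 1.

*The estimator.* Let $d$ be the smaller root of
$$
(1+\xi)d^2-2\xi^2d+\xi^3-\xi=0 .
$$
It is real, and $d=O(N^{-1/3})$. If $i$ belongs to a triple $\{i,j,k\}$, set $\hat\beta_i=\beta_i-d(e_j+e_k)/(1+\xi)$. Otherwise set $\hat\beta_i=\beta_i$. These deterministic estimators satisfy the rate conditions of Chen and Liu with $a_{n1}=a_{n2}=N^{-1/3}$.

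*The signals cancel.* Within a triple, $\sqrt{1+\xi}\,\hat v_{ij}=\Gamma e_i-\xi e_j+de_k$. Therefore
$$
(1+\xi)\,\hat v_{ij}'\Psi\hat v_{ji}=\xi^3-\xi-2\xi^2d+(1+\xi)d^2=0 .
$$
For every other pair in $\mathcal H_1$, one of $\Delta_{ij}$ and $\Delta_{ji}$ is zero and $\rho_{ij}=O(N^{-1/2})$. The calculation in the proof of Proposition 2 then gives
$$
\hat v_{ij}'\Psi\hat v_{ji}=\theta_{ij}+O(|\rho_{ij}d|)=O(N^{-1/2}).
$$

Apply Lemma 1(ii) to the $O(N^3)$ pairs of deterministic vectors $\hat v_{ij},\hat v_{ji}$ with $(i,j)\in\mathcal H_1$. Recall that $\hat A_p$ and all $Q_{ii}$ tend to one in probability. With probability tending to one,
$$
\max_{\mathcal H_1}|\hat T_{ij}|\le C_0\sqrt{\log N},
$$
where $C_0$ does not depend on $r$. For large $N$ we have $G(C_0\sqrt{\log N})\ge N^{-C_0^2}$. Choosing $r>C_0^2$ therefore ensures that $\min_{\mathcal H_1}p_{ij}>1/q$ with probability tending to one.

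*The BH threshold is too small.* If $\hat u\ge1/q$, then $\hat k\ge(q-1)/2$. Since $\hat k\le V(\hat u)+\varpi_1$, on this event
$$
1\le\alpha\sup_{1/q\le u\le1}\frac{V(u)}{\varpi_0u}+\frac{2\varpi_1}{q-1}.
$$
By Proposition 3 with $M=q$, the right side tends to $\alpha<1$ in probability. Hence $\mathbb P(\hat u\ge1/q)\to0$. With probability tending to one, no pair in $\mathcal H_1$ is rejected, and so $\mathrm{FDP}_1\in\{0,1\}$. ∎
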